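# A Rank-Two Law for Data-driven Projections in Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

A data-driven projection method restricts a convex quadratic program (QP) in $n$ variables to a learned $k$-dimensional subspace. Nguyen and Nguyen (2025) analyzed two losses for learning this subspace: the projected optimal value and the error of the recovered solution. We ask how many degrees of freedom these losses have as functions of the subspace. The subspaces form a manifold of dimension $k(n-k)$. We prove that, in the standard matrix coordinates, the Fourier transform of either loss is supported on the matrices of rank at most two, a set of dimension only $2(n-2)$. This holds for every instance distribution and any number of constraints.

As a consequence, we determine the cost of tuning a projection from observed optimal values alone. If the expected value is Lipschitz, then $\widetilde\Theta(\epsilon^{-(2n-2)})$ solver calls are necessary and sufficient for every $2\le k\le n-2$. The general theory gives the exponent $k(n-k)+2$. We also treat solution matching, online tuning and input-aware projections.

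## 1 Introduction

Linear programs (LPs) and convex QPs are often solved many times, on instances from a common source. Projection methods reduce the cost of each solve by substituting $x=Py$, where $P\in\mathbb R^{n\times k}$ has few columns. For an instance $\pi=(Q,c,A,b)$, the smaller problem has value
$$
\ell_{\rm val}(P,\pi)=\min_{y\in\mathbb R^k}\Big\{\tfrac12y^\top P^\top QPy+c^\top Py \;\Big|\; APy\le b\Big\}.
$$
Sakaue and Oki (2024) proposed to learn $P$ from sample LPs. Nguyen and Nguyen (2025) extended the guarantees to convex QPs. They also introduced a *matching loss*, the squared distance between the recovered solution and the true one.

These analyses regard the loss as a piecewise rational function of $nk$ parameters. The expected loss is an average of such functions over an arbitrary distribution, so one might expect it to be an essentially arbitrary function of the range of $P$. We ask whether that is true:

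> Does the expected loss of a projected convex QP have any structure that holds for every instance distribution? Can the performance of the projections we have tried predict the performance of very different ones?

Both answers are yes. Write $P=\binom{I_k}{Z}$ and expand the loss in the waves $e^{i\langle\Xi,Z\rangle}$. Only frequencies $\Xi$ of rank at most two occur. For example, no distribution of convex QPs has a component $\cos(Z_{11}+Z_{22}+Z_{33})$ in its loss.

The effect can be measured exactly under *bandit feedback*, where a tuner submits a projection and sees only its loss on a fresh instance. The worst-case cost in this model is exponential in $n$, but its exponent stops growing with $k$ after the second column.

**Contributions.** Let $2\le k\le n-2$.

1. We prove the rank-two law (Theorem 5.3). It covers the optimal value of LPs and convex QPs, and every bounded function of the recovered solution of a strictly convex QP. The latter statement fails for nonconvex QPs.
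2. For a Lipschitz expected loss, we find an $\epsilon$-optimal projection with $\widetilde O(\epsilon^{-(2n-2)})$ nonadaptive solver calls (Theorem 5.8). The prefactor is $n^{O(n)}$, uniformly in $k$. The same calls estimate the loss of every projection.
3. We prove a matching lower bound, up to a logarithm, for fixed $n$ and $k$ (Theorem 5.10). It holds for adaptive tuners and for LPs with at most $3n$ constraints.
4. We derive a guarantee for the matching loss, the minimax regret exponent for online tuning, and a bound for the last layer of an input-aware network (Section 6).

**Technical challenges and overviews.** Enumerating active sets describes the loss one piece at a time, which does not reveal a global linear constraint. We instead integrate over the possible locations of the optimum. Optimality of $x=Py$ involves $P$ through one right product $Py$ and one left product $P^\top\nabla F(x)$, where $F$ is a penalized objective. Each product contributes a rank-one frequency. The change of variables also introduces the absolute value of a Hessian determinant. Convexity makes this factor a polynomial, so it adds no frequencies.

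For the lower bound, we must hide a narrow dip in an otherwise nearly flat loss. The dip is a signed combination of instance losses, whereas a distribution has nonnegative weights. We construct LPs in which reversing one inequality reverses the sign of the instance's contribution.

## 2 Related Works

**Projection methods for LPs and QPs.** Sakaue and Oki (2024), Iwata and Sakaue (2025), and Nguyen and Nguyen (2025) bound the number of fully observed instances needed to learn a projection or a projection-generating network. Ye, Amin and Ozdaglar (2026) study decision-sufficient representations of LPs. Our feedback is weaker than in the first three papers, so our rates do not replace theirs. We take the two losses, the regularity conditions and the Tikhonov perturbation from Nguyen and Nguyen.

**Data-driven algorithm design with bandit feedback.** For $s$ real parameters, Balcan, Dick and Vitercik (2018) obtain regret $\widetilde O(T^{(s+1)/(s+2)})$ under a dispersion condition. This exponent is optimal for general Lipschitz losses (Kleinberg, Slivkins and Upfal 2008), and the corresponding sample complexity is $\widetilde O(\epsilon^{-(s+2)})$. With $s=k(n-k)$, these are the best previous bounds we know for our problem. We replace $s$ by $2(n-2)$. In bandit PCA (Kotłowski and Neu 2019; Blanchard, Ostrovskii and Saha 2026), the loss is linear in the orthogonal projector, which is false for general QPs. Our estimator uses optimal design as in Lattimore, Szepesvári and Weisz (2020). The new ingredient is the small feature space.

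**Integral geometry.** Radon and cosine transforms on higher Grassmannians are known to have small ranges (Gonzalez and Kakehi 2003; Alesker and Bernstein 2004). This is tied to the reducibility of certain representations of $GL_n$ (Howe and Lee 1999). Faifman (2022) deduced support theorems for such ranges, and our Corollary 5.4 is an analogue for projected programs. We use no representation theory. Our change of variables is the one underlying the Kac–Rice formula (Azaïs and Wschebor 2009).

## 3 Backgrounds on Fourier Analysis and Optimal Design

Matrices carry the inner product $\langle\Xi,Z\rangle=\operatorname{tr}(\Xi^\top Z)$. The *spectrum* of a bounded measurable function is the support of its Fourier transform as a tempered distribution.

**Lemma 3.1** (Bernstein; see Boas 1954). *If a bounded smooth function $u$ on $\mathbb R^s$ has spectrum in $[-1/h,1/h]^s$, then each partial derivative of order $j$ is bounded by $h^{-j}\|u\|_\infty$.*

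**Lemma 3.2** (Kiefer and Wolfowitz 1960). *Let $\mathcal T$ be a space of real functions on a finite set $\mathcal N$, with $\dim\mathcal T\le D$. There are a distribution $\nu$ on $\mathcal N$ and an $L^2(\nu)$-orthonormal basis $(e_i)$ of $\mathcal T$ such that $\sum_ie_i^2\le D$ everywhere on $\mathcal N$.*

Consequently, the kernel $\kappa(Z,Z')=\sum_ie_i(Z)e_i(Z')$ satisfies, for all $Z\in\mathcal N$ and $u\in\mathcal T$,
$$
\mathbb E_{Z'\sim\nu}[\kappa(Z,Z')u(Z')]=u(Z),\qquad
\mathbb E_{Z'\sim\nu}[\kappa(Z,Z')^2]\le D,\qquad |\kappa|\le D. \tag{1}
$$

## 4 Problem Settings

Throughout, $2\le k\le n-2$, $p=n-k$ and $d=2n-4$.

### 4.1 Projected QPs and Their Losses

An instance $\pi=(Q,c,A,b)$ has objective $f_\pi(x)=\frac12x^\top Qx+c^\top x$, with $Q\succeq0$, and feasible region $K_\pi=\{x:Ax\le b\}$.

**Assumption 4.1** (Regularity). The region $K_\pi$ contains $0$ and lies in the centered ball of radius $R$, and $\min_{K_\pi}f_\pi\ge-1$.

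The projected QP depends on a rank-$k$ matrix $P$ only through its range $V$. Let $\mathrm{Gr}$ be the set of $k$-dimensional subspaces of $\mathbb R^n$. Its metric is $\rho(V,V')=\|\Pi_V-\Pi_{V'}\|_{\rm op}$, where $\Pi_V$ is the orthogonal projector onto $V$. When $Q\succ0$, let $x_V(\pi)$ be the unique minimizer of $f_\pi$ on $K_\pi\cap V$.

We allow two kinds of loss $\ell(V,\pi)$:

- The *value loss* is $\ell_{\rm val}(V,\pi)=\min_{K_\pi\cap V}f_\pi$.
- A *solution loss* is $\phi(x_V(\pi),\pi)$, where $Q\succ0$ and $\phi$ is a Borel function with $|\phi|\le1$.

The matching loss $\|x_V(\pi)-x_{\mathbb R^n}(\pi)\|^2$, divided by $4R^2$, is a solution loss. For a distribution $\mathcal D$ over instances, the *population loss* is
$$g(V)=\mathbb E_{\pi\sim\mathcal D}\,\ell(V,\pi).$$

For $Z\in\mathbb R^{p\times k}$, put $P_Z=\binom{I_k}{Z}$ and $V_Z=\operatorname{range}P_Z$, and write $g(Z)=g(V_Z)$. A unit vector $(y,Zy)$ is within $\|Z-Z'\|_F$ of $(y,Z'y)$, so $\rho(V_Z,V_{Z'})\le\|Z-Z'\|_F$.

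Moving any $k$ coordinates to the front gives $\binom nk$ such *charts*. Every subspace has coordinates $Z\in[-1,1]^{p\times k}$ in some chart: choose a $k\times k$ minor of $P$ of largest absolute value and apply Cramer's rule. Permuting coordinates preserves our assumptions, so statements about one chart apply to all of them.

### 4.2 Learning the Projection from Solver Outputs

In each *call*, the tuner submits some $V\in\mathrm{Gr}$, possibly depending on earlier answers. A fresh instance $\pi\sim\mathcal D$ is drawn, and the tuner observes only the exact number $\ell(V,\pi)$. The learning results need a continuity assumption, although the rank-two law does not.

**Assumption 4.2** (Continuity). For known $L\ge1$ and $\alpha\in(0,1]$, we have $|g(V)-g(V')|\le L\rho(V,V')^\alpha$ for all $V,V'$.

A strictly feasible origin is one way to obtain it.

**Proposition 4.3.** *Suppose that $K_\pi$ contains the centered ball of radius $r$, and that $f_\pi$ is $\Lambda$-Lipschitz on $K_\pi$.*

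*(i) The function $\ell_{\rm val}(\cdot,\pi)$ is Lipschitz with constant $L_0=2\Lambda R^2/r$.*

*(ii) If also $Q\succeq\gamma I$ with $\gamma>0$, then the matching loss is $\frac12$-Hölder, with a constant depending only on $\Lambda,R,r,\gamma$.*

*Proof.* Let $\rho=\rho(V,V')>0$, and let $x$ be optimal in $V$. Put $e=\Pi_{V'}x-x$ and $s=R\rho/r$. Since $\|e/s\|\le r$, the point $x'=(x+e)/(1+s)\in V'$ is a convex combination of the feasible points $x$ and $e/s$. Moreover, $\|x'-x\|\le2R^2\rho/r$. This and symmetry prove (i).

For (ii), strong convexity gives
$$\tfrac\gamma2\|x'-x_{V'}\|^2\le f_\pi(x')-\ell_{\rm val}(V',\pi)\le2L_0\rho.$$
Hence $\|x_V-x_{V'}\|\le2R^2\rho/r+2\sqrt{L_0\rho/\gamma}$. The matching loss changes by at most $4R$ times this distance, and $\rho\le1$. ∎

**Object of study.** We seek the number of calls needed to output $\hat V$ such that $g(\hat V)\le\min g+\epsilon$ with probability at least $1-\delta$.

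## 5 The Rank-Two Law and the Cost of Tuning a Projection

### 5.1 Localizing the Spectrum of the Loss

Let $\Sigma=\{\Xi\in\mathbb R^{p\times k}:\operatorname{rank}\Xi\le2\}$. This closed cone has dimension $2(p+k-2)=d$.

Let $\mathcal J$ be the space of real polynomials in $Z$ spanned by products of two $k\times k$ minors of $P_Z$. Then $\dim\mathcal J\le4^n$. The Cauchy–Binet formula gives two further properties:

- For every $n\times n$ matrix $H$, the polynomial $\det(P_Z^\top HP_Z)$ belongs to $\mathcal J$.
- The space $\mathcal J$ is invariant under translations and dilations of $Z$, since these multiply $P_Z$ on the left by a fixed matrix.

Call a Schwartz function $\psi$ on $\mathbb R^{p\times k}$ an *annihilator* if
$$
\int\psi(Z)J(Z)e^{i\langle\Xi,Z\rangle}\,dZ=0\qquad\text{for all }J\in\mathcal J,\ \Xi\in\Sigma .
$$

**Lemma 5.1.** *For $y\in\mathbb R^k$ and $\xi\in\mathbb R^p$, let $E_{y,\xi}=\{W:Wy=0,\ W^\top\xi=0\}$. If $\psi$ is an annihilator and $J\in\mathcal J$, then $\psi J$ integrates to zero over every translate of $E_{y,\xi}$.*

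*Proof.* The orthogonal complement is
$$E_{y,\xi}^\perp=\{uy^\top+\xi v^\top:u\in\mathbb R^p,\ v\in\mathbb R^k\}\subset\Sigma.$$
Integrating $\psi J$ over translates of $E_{y,\xi}$ gives a Schwartz function on this complement. Its Fourier transform is the restriction of the Fourier transform of $\psi J$ to the complement, which is zero. ∎

**Lemma 5.2.** *Let $F\in C^2(\mathbb R^n)$ be strongly convex, and let $x_Z$ minimize $F$ on $V_Z$. For every bounded continuous $\phi$ and every annihilator $\psi$,*
$$\int\psi(Z)\phi(x_Z)\,dZ=0.$$

*Proof.* The function $y\mapsto F(P_Zy)$ is $C^2$ and strongly convex. Its gradient is therefore a diffeomorphism of $\mathbb R^k$ with positive Jacobian determinant. Let $\omega_t$ be the centered Gaussian density on $\mathbb R^k$ with covariance $tI$, and define
$$
u_t(Z)=\int_{\mathbb R^k}\phi(P_Zy)\;\omega_t\big(P_Z^\top\nabla F(P_Zy)\big)\;\det\big(P_Z^\top\nabla^2F(P_Zy)P_Z\big)\,dy. \tag{2}
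$$
Change variables to the gradient. This shows that the integral of the absolute value of the integrand is at most $\|\phi\|_\infty$, and that $u_t(Z)\to\phi(x_Z)$ as $t\to0$. By dominated convergence, it suffices to prove $\int\psi u_t=0$. By Fubini's theorem, we may integrate over $Z$ first, with $y$ fixed.

Restrict $Z$ to a translate of $\{W:Wy=0\}$. On this translate, $x=P_Zy$ is constant. So are $H=\nabla^2F(x)$ and $\nabla F(x)=(\zeta,\xi)\in\mathbb R^k\times\mathbb R^p$. The integrand becomes
$$
\phi(x)\,\omega_t(\zeta+Z^\top\xi)\cdot\psi(Z)\det(P_Z^\top HP_Z).
$$
Decompose the translate further into translates of $E_{y,\xi}$. On each of these, the first two factors are constant. The product of the last two integrates to zero by Lemma 5.1. ∎

**Theorem 5.3** (Rank-two law). *Under Assumption 4.1, let $g$ be the population value loss or a population solution loss. Then $\int\psi g=0$ for every annihilator $\psi$. In particular, the spectrum of $Z\mapsto g(Z)$ is contained in $\Sigma$.*

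*Proof.* By Fubini's theorem, it suffices to treat a single instance. Suppose first that $Q\succ0$, and apply Lemma 5.2 to
$$
F_s(x)=f_\pi(x)+s\sum_i\max(0,A_ix-b_i)^3 ,
$$
where $A_i$ is the $i$th row of $A$.

The minimizer $x_s$ of $F_s$ on $V$ satisfies $F_s(x_s)\le f_\pi(x_V)$. Thus the points $x_s$ stay bounded as $s\to\infty$. Each limit point is feasible and has objective at most $f_\pi(x_V)$, so $x_s\to x_V$ by uniqueness. Dominated convergence gives $\int\psi(Z)\phi(x_{V_Z})\,dZ=0$ for all bounded continuous $\phi$.

The image of the finite measure $\psi(Z)\,dZ$ under $Z\mapsto x_{V_Z}$ is therefore zero. Hence the identity holds for all bounded Borel $\phi$. This covers solution losses, and also the value loss when $Q\succ0$.

For $Q\succeq0$, replace $Q$ by $Q+\gamma I$. As Nguyen and Nguyen (2025) observed, this changes every projected value by at most $\gamma R^2/2$. Let $\gamma\to0$.

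Finally, the Fourier transform of $\psi J$ is a linear combination of derivatives of $\hat\psi$. So $\psi$ is an annihilator whenever $\hat\psi$ vanishes near $\Sigma$. This proves the statement about the spectrum. ∎

From three columns on, the loss inside a bounded region of a chart is determined by the loss outside it.

**Corollary 5.4.** *Let $3\le k\le n-3$. If two population losses agree outside a bounded set of matrices $Z$, then they agree almost everywhere.*

*Proof.* Their difference is integrable, so its Fourier transform is continuous. That transform vanishes outside $\Sigma$, which is nowhere dense. ∎

**Remark 5.5** (Convexity is needed). Minimize $f(y,z)=\|y\|^2-\|z\|^2$ over $[-1,1]^n\cap V_Z$, and evaluate $\max(0,1+2f)$ at a minimizer. The result is $1$ if $\|Z\|_{\rm op}\le1$. It is $0$ if $\|Z\|_{\rm op}\ge2$, since $V_Z$ then contains a unit vector with $f\le-3/5$. This loss is nonzero and has compact support, so its spectrum is the whole space.

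### 5.2 A Small Space of Features

We next turn the rank-two law into a finite-dimensional statement.

**Lemma 5.6.** *For each $j$, there is a space $\mathcal T_j$ of real polynomials of degree at most $j$, depending only on $n,k,j$, with the following properties.*

1. *It is spanned by homogeneous polynomials, and $\dim\mathcal T_j\le4^n\binom{3j+d}{d}$.*
2. *For every population loss $g$ and every real Schwartz function $\eta$, it contains the degree-$j$ Taylor polynomial of $\eta*g$ at $0$.*

*Proof.* For a real polynomial $q$ of degree at most $j$ and $J\in\mathcal J$, define
$$
q_J(\Xi)=q(\partial_Z)\big[J(Z)e^{\langle\Xi,Z\rangle}\big]\Big|_{Z=0}.
$$
This is a polynomial in $\Xi$ of degree at most $j$. Let $\mathcal I_j$ consist of those $q$ for which every $q_J$ vanishes on $\Sigma$. Let $\mathcal T_j$ be the orthogonal complement of $\mathcal I_j$ under the nondegenerate pairing $(q,u)\mapsto q(\partial)u(0)$ on polynomials of degree at most $j$. Both spaces are invariant under dilations, because $\mathcal J$ and $\Sigma$ are. They are therefore spanned by homogeneous polynomials.

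*Taylor polynomials.* Let $q\in\mathcal I_j$ and $\Xi\in\Sigma$. The polynomial $t\mapsto q_J(t\Xi)$ is zero, so $q_J(i\Xi)=0$ for every $J\in\mathcal J$. Translation invariance of $\mathcal J$ then shows that $q(\partial)[Je^{i\langle\Xi,\cdot\rangle}]$ vanishes identically.

Put $\psi(Z)=(q(\partial)\eta)(-Z)$. For every polynomially bounded $u$, we have $\int\psi u=q(\partial)(\eta*u)(0)$. Taking $u=Je^{i\langle\Xi,\cdot\rangle}$ shows that $\psi$ is an annihilator. Taking $u=g$ and applying Theorem 5.3 gives $q(\partial)(\eta*g)(0)=0$. This proves the second property.

*Dimension.* Let $D_j$ be the dimension of the space of restrictions to $\Sigma$ of polynomials of degree at most $j$. Then
$$\dim\mathcal T_j=\operatorname{codim}\mathcal I_j\le(\dim\mathcal J)\,D_j.$$
A dense subset of $\Sigma$ consists of the matrices
$$
\begin{pmatrix}M_1&M_2\\M_3&M_3M_1^{-1}M_2\end{pmatrix},\qquad M_1\in GL_2 .
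$$
The blocks $M_1,M_2,M_3$ have $d$ entries in total. After multiplication by $\det M_1$, each entry of the full matrix is a cubic polynomial in these $d$ entries. Multiplication by $(\det M_1)^j$ therefore maps the restrictions injectively to polynomials of degree at most $3j$ in $d$ variables. Hence $D_j\le\binom{3j+d}{d}$. ∎

Fix an even Schwartz probability density on $\mathbb R$ with spectrum in $[-1,1]$, and denote its variance by $s_0^2$. Such a density is obtained by squaring and normalizing the Fourier transform of a real even smooth function supported in $[-\frac12,\frac12]$. Let $W\in\mathbb R^{p\times k}$ have independent entries with this density, and set
$$g_h(Z)=\mathbb E\,g(Z+hW).$$

**Lemma 5.7.** *If $j\ge e^2pk/h$, then some $u\in\mathcal T_j$ satisfies $|g_h-u|\le e^{-j}$ on $[-1,1]^{p\times k}$.*

*Proof.* Let $u$ be the degree-$j$ Taylor polynomial of $g_h$ at $0$. It lies in $\mathcal T_j$ by Lemma 5.6. We have $|g_h|\le1$, and $g_h$ has spectrum in $[-1/h,1/h]^{p\times k}$. By Lemma 3.1, the remainder on the cube is at most
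$$\frac{(pk/h)^{j+1}}{(j+1)!}\le\Big(\frac{e\,pk}{h(j+1)}\Big)^{j+1}\le e^{-j}.\qquad∎$$

### 5.3 Upper Bound on the Number of Solver Calls

A call at $Z+hW$ returns an unbiased sample of $g_h(Z)$. We can therefore fit $g_h$, for which the approximation error is exponentially small. For a large absolute constant $C_0$, set
$$
\Delta=\Big(\frac{\epsilon}{8L}\Big)^{1/\alpha},\qquad h=\frac{\Delta}{ns_0},\qquad j=\Big\lceil\frac{C_0n^3}{\Delta}\Big\rceil,\qquad D=4^n\binom{3j+d}{d}.
$$
Let $\mathcal N\subset[-1,1]^{p\times k}$ be a $\Delta$-net of the cube in Frobenius norm, with at most $(C_0n/\Delta)^{pk}$ points. Let $\nu$ and $\kappa$ come from Lemma 3.2, applied to the restriction of $\mathcal T_j$ to $\mathcal N$.

> **Algorithm 1: Tuning with rank-two features**
>
> 1. Set $N_0=\lceil C_0D\epsilon^{-2}\log(2^{n+1}|\mathcal N|/\delta)\rceil$.
> 2. In each chart, and for $t=1,\dots,N_0$, draw $Z_t\sim\nu$ and an independent copy $W_t$ of $W$. Call the solver at $Z_t+hW_t$ and record the loss $\ell_t$.
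> 3. In each chart, compute $\hat g(Z)=N_0^{-1}\sum_t\kappa(Z,Z_t)\ell_t$ for all $Z\in\mathcal N$.
> 4. Return the subspace with the smallest estimate.

**Theorem 5.8.** *Let $\epsilon,\delta\in(0,1)$, and suppose that Assumptions 4.1 and 4.2 hold. Algorithm 1 makes at most*
$$
\Big(\frac{Cn^2}{\Delta}\Big)^{2n-4}\frac1{\epsilon^2}\log\frac1{\Delta\delta}
$$
*calls, where $C$ is an absolute constant. With probability at least $1-\delta$, it returns an $\epsilon$-optimal subspace, and its estimates determine $g$ on all of $\mathrm{Gr}$ to within $\epsilon/2$.*

*Proof.* We bound three errors at each net point.

*Smoothing.* Since $\mathbb E\|hW\|_F\le hs_0\sqrt{pk}\le\Delta$, Jensen's inequality gives $|g_h-g|\le L\Delta^\alpha=\epsilon/8$.

*Approximation.* The binomial theorem gives $\binom{3j+d}{d}\le6^d(7/6)^{3j+d}\le7^de^{j/2}$. Since $j\ge12n$,
$$2^nD\le392^ne^{j/2}\le e^j. \tag{3}$$
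We have $\mathbb E\hat g(Z)=\mathbb E_{Z'\sim\nu}[\kappa(Z,Z')g_h(Z')]$, and $j\ge e^2pk/h$ for large $C_0$. By (1), Lemma 5.7 and the Cauchy–Schwarz inequality,
$$
|\mathbb E\hat g(Z)-g_h(Z)|\le(1+\sqrt D)e^{-j}\le2e^{-j/2}\le4/j\le\epsilon/8 .
$$

*Sampling.* By (1), each summand $\kappa(Z,Z_t)\ell_t$ is bounded by $D$ and has second moment at most $D$. Apply Bernstein's concentration inequality and a union bound. With probability at least $1-\delta$, we get $|\hat g-\mathbb E\hat g|\le\epsilon/8$ at all net points of all charts.

On this event, $|\hat g-g|\le3\epsilon/8$ at every net point. Every subspace is within $\Delta$ of a net point, where $g$ differs by at most $\epsilon/8$. This gives uniform error $\epsilon/2$ and excess loss at most $7\epsilon/8$.

Finally, $n\le d\le j$, so $D\le(16ej/d)^d\le(Cn^2/\Delta)^d$. The number of charts and the powers of $n$ in $\log|\mathcal N|$ are absorbed by increasing $C$. ∎

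### 5.4 Lower Bound on the Number of Solver Calls

In this subsection and in Appendix A, constants may depend on $n$ and $k$. Let $q_0=2^{-n-1}$, let $V_0$ be the subspace with $Z=0$, and let $dV$ be the uniform probability measure on $\mathrm{Gr}$.

**Lemma 5.9.** *There are constants $C$ and $\mu_0\in(0,\frac12]$ with the following property. For each $h\in(0,1]$, there is a function $B:\mathrm{Gr}\to[-1,1]$ such that:*

*(a) $B(V_0)\ge\frac12$, and $B$ is $(C/h)$-Lipschitz.*

*(b) $\int B(V)^2\,dV\le Ch^d$.*

*(c) For each $\mu\in[0,\mu_0]$, there is a distribution of LPs, with at most $3n$ constraints and satisfying Assumption 4.1 with $R=1$, such that for every $V$,*
$$\ell_{\rm val}(V,\pi)\in\{0,-1\},\qquad \Pr[\ell_{\rm val}(V,\pi)=-1]=q_0\,(1+\mu B(V)).$$

The proof is in Appendix A. Each LP tests the sign of a $2\times2$ Schur complement. Signed averages of these tests produce rank-two waves. We spread their frequencies over a $d$-dimensional piece of $\Sigma$ at scale $1/h$, so that the waves reinforce one another at $V_0$ and mostly cancel elsewhere.

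**Theorem 5.10.** *There is $c_0=c_0(n,k)>0$ such that the following holds for $\epsilon\le c_0$. Suppose that a tuner makes $N$ calls and returns an $\epsilon$-optimal subspace for the value loss with probability at least $2/3$. Suppose that it does so for every distribution of LPs with at most $3n$ constraints that satisfies Assumption 4.1 with $R=1$ and Assumption 4.2. Then*
$$N\ge\frac{c_0}{\epsilon^2}\Big(\frac{c_0L}{\epsilon}\Big)^{(2n-4)/\alpha}.$$

*Proof.* Apply Lemma 5.9 with $\mu=4\epsilon/q_0$. For $\Gamma\in O(n)$, replace $(c,A)$ by $(\Gamma^\top c,A\Gamma)$ in every instance. The resulting population loss is
$$g_\Gamma(V)=-q_0-4\epsilon B(\Gamma V).$$
At distance $\rho$, it changes by at most $4\epsilon\min(2,C\rho/h)\le C_1\epsilon(\rho/h)^\alpha$. So Assumption 4.2 holds if we take $h=(C_1\epsilon/L)^{1/\alpha}$. For small $c_0$, we have $h\le C_1\epsilon\le1$. By (a), an $\epsilon$-optimal output satisfies $B(\Gamma\hat V)\ge1/4$.

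Let $\mathbb P_\Gamma$ be the law of the interaction. Let $\mathbb P_0$ be its law when each answer is independently $-1$ with probability $q_0$ and $0$ otherwise. Draw $\Gamma$ from Haar measure. By (b) and Markov's inequality,
$$\mathbb E_\Gamma\,\mathbb P_0[B(\Gamma\hat V)\ge1/4]\le16Ch^d.$$

The relative entropy between Bernoulli laws with means $q_0$ and $q$ is at most $(q-q_0)^2/(q(1-q))$. Here $q(1-q)\ge q_0/4$. Writing $V^{(t)}$ for the $t$th query, the chain rule and (b) give
$$
\mathbb E_\Gamma\,\mathrm{KL}(\mathbb P_0\|\mathbb P_\Gamma)\le\frac{64\epsilon^2}{q_0}\sum_{t=1}^N\mathbb E_0\,\mathbb E_\Gamma B(\Gamma V^{(t)})^2\le C_2N\epsilon^2h^d .
$$
Pinsker's and Jensen's inequalities now yield
$$\tfrac23\le16Ch^d+\sqrt{C_2N\epsilon^2h^d/2}.$$
For small $c_0$, the first term on the right is at most $1/3$. Hence $N=\Omega(\epsilon^{-2}h^{-d})$. ∎

For fixed $n,k,L,\alpha$ and $\delta=1/3$, the two theorems determine the complexity for the value loss:
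$$\widetilde\Theta\big(\epsilon^{-2-(2n-4)/\alpha}\big).$$

## 6 Extension to Other Settings

In this section, constants may depend on all parameters except $\epsilon$, $\delta$ and the horizon $T$.

### 6.1 Matching the Optimal Solution

Proposition 4.3(ii) lets us apply Theorem 5.8 with $\alpha=1/2$.

**Corollary 6.1.** *Suppose that all instances satisfy the hypotheses of Proposition 4.3(ii) with common constants. Then $O\big(\epsilon^{-(4n-6)}\log\frac1{\epsilon\delta}\big)$ observations of the matching loss suffice to find an $\epsilon$-optimal projection for that loss.*

Continuity alone would give the exponent $2k(n-k)+2$.

### 6.2 Online Tuning

The expected regret over $T$ calls is $\mathbb E\sum_{t\le T}\big(g(V^{(t)})-\min g\big)$.

**Theorem 6.2.** *For the value loss under Assumptions 4.1 and 4.2, the minimax expected regret is $\widetilde\Theta\big(T^{(d+\alpha)/(d+2\alpha)}\big)$. For $\alpha=1$, this is $\widetilde\Theta\big(T^{(2n-3)/(2n-2)}\big)$.*

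*Proof.* We use the following result of Lattimore, Szepesvári and Weisz (2020). Consider $M$ arms with $1$-subgaussian noise, whose mean rewards have range at most $1$. Suppose that the means are uniformly within $\epsilon'$ of a member of a known linear space of dimension $D'$. Then phased elimination has regret
$$O\big(\sqrt{D'T\log(MT)}+\epsilon'T\sqrt{D'}\log T\big).$$

Take the parameters of Section 5.3 with $\epsilon=T^{-\alpha/(d+2\alpha)}$. An arm is a chart together with a point $Z\in\mathcal N$. Playing it calls the solver at $Z+hW$ and earns $-\ell/2$. By Lemma 5.7, we may take $D'\le2^nD=O(\epsilon^{-d/\alpha})$ and $\epsilon'=e^{-j}$. By (3), $\epsilon'\sqrt{D'}\le\epsilon$. Smoothing and discretization add $O(\epsilon T)$ to the regret, which proves the upper bound.

Conversely, suppose that a tuner has regret at most $\epsilon T/3$ on every distribution. By Markov's inequality, a uniformly chosen query is $\epsilon$-optimal with probability at least $2/3$. Theorem 5.10 then forces $\epsilon=\Omega(T^{-\alpha/(d+2\alpha)})$. Rescaling $x$ handles any value of $R$. ∎

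### 6.3 Input-aware Projections

Suppose that fixed hidden layers compute features $a(\pi)\in\mathbb R^w$ with $0<\|a(\pi)\|_1\le1$. A last layer $\Theta=(\Theta_1,\dots,\Theta_w)$ outputs the projection $P_Z$, where $Z=\sum_la_l(\pi)\Theta_l$. The tuner submits $\Theta$ and sees only the loss. There are $wk(n-k)$ parameters, but the width enters the exponent additively.

**Theorem 6.3.** *Under Assumption 4.1, suppose that the expected loss is $\alpha$-Hölder in $\Theta$ with a known constant. Then*
$$O\Big(\epsilon^{-2-(d+w-1)/\alpha}\log\frac1{\epsilon\delta}\Big)$$
*calls suffice to find an $\epsilon$-optimal $\Theta$ in $[-1,1]^{wpk}$ with probability at least $1-\delta$.*

*Proof.* Perturb each $\Theta_l$ by an independent copy $hW_l$ of $hW$. For fixed $\pi$, the smoothed loss is $\eta_\pi*\ell(\cdot,\pi)$ evaluated at $\sum_la_l\Theta_l$. Here $\eta_\pi$ is the even Schwartz density of $h\sum_la_lW_l$. By Lemma 5.6, the degree-$j$ Taylor polynomial in $\Theta$ has the form $u(\sum_la_l\Theta_l)$ with $u\in\mathcal T_j$.

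Expand each homogeneous basis element of $\mathcal T_j$, composed in this way, into monomials in $a$. There are at most $\binom{j+w-1}{w-1}$ coefficients, each a polynomial in $\Theta$. Hence all these Taylor polynomials, and their expectation over $\pi$, lie in a fixed space of dimension $O(j^{d+w-1})$.

The proofs of Lemma 5.7 and Theorem 5.8 now apply to this space, with one chart and $wpk$ variables. We take $h$ of order $\epsilon^{1/\alpha}$ and $j$ a sufficiently large multiple of $1/h$. ∎

## 7 Conclusion and Future Works

The losses of projected convex QPs contain only frequencies of rank at most two. As a result, tuning $k$ columns from optimal values has the same minimax exponent as tuning two, for every $2\le k\le n-2$.

Our lower bound uses LPs whose feasible regions have empty interior, with only the population loss continuous. We have not determined the optimal exponents under the stronger hypotheses of Proposition 4.3, for either the value loss or the matching loss. It would also be interesting to know how the rank of the spectrum grows when a few directions of negative curvature are allowed.

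## A Proofs for Section 5.4

### A.1 The Sign of a Schur Complement

Write $2\times2$ matrices as $X=\begin{pmatrix}x_1&x_2\\x_3&x_4\end{pmatrix}$, and similarly for $\xi$. Define, almost everywhere,
$$\chi(X)=\operatorname{sgn}(x_4-x_2x_3/x_1).$$
On the open set $\Omega=\{\xi:\xi_4\ne0,\ \det\xi\ne0\}$, define
$$m(\xi)=\frac{8\pi i\operatorname{sgn}\xi_4}{(\det\xi)^2}.$$
In this subsection, $\pi$ is the usual constant.

**Lemma A.1.** *If $\beta\in C_c^\infty(\Omega)$ and $\psi(X)=\int\beta(\xi)e^{-i\langle\xi,X\rangle}d\xi$, then $\int\chi\psi=\int\beta m$.*

*Proof.* The product $\chi\psi$ is integrable. We integrate in the order $x_4,x_3,x_2,x_1$.

Define $\psi_1$ like $\psi$, with $\beta/(-i\xi_4)$ in place of $\beta$. Then $\psi=\partial_{x_4}\psi_1$. The integral over $x_4$ therefore equals $-2\psi_1$ evaluated at $x_4=x_2x_3/x_1$, which is
$$
\int\frac{2\beta(\xi)}{i\xi_4}\,e^{-i(\xi_1x_1+\xi_2x_2)}\,e^{-ix_3(\xi_3+\xi_4x_2/x_1)}\,d\xi .
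$$
By Fourier inversion, integrating over $x_3$ gives a factor $2\pi$ and sets $\xi_3=-\xi_4x_2/x_1$. In the integral over $x_2$, use this value of $\xi_3$ as the new variable, so that $dx_2=|x_1/\xi_4|\,d\xi_3$. The result is
$$
|x_1|\int\frac{4\pi\beta(\xi)}{i\xi_4|\xi_4|}\,e^{-ix_1\tau}\,d\xi,\qquad\tau=\frac{\det\xi}{\xi_4}.
$$
This equals $-|x_1|u''(x_1)$, where
$$u(x_1)=\int\frac{4\pi\beta(\xi)}{i\xi_4|\xi_4|\tau^2}\,e^{-ix_1\tau}\,d\xi.$$
Changing variables from $\xi_1$ to $\tau$ shows that $u$ is a Schwartz function. Integration by parts then shows that the integral over $x_1$ is $-2u(0)=\int\beta m$. ∎

Fix an even smooth probability density $\omega$ with compact support in $\Omega$, and let $\Xi$ have this density. From now on, $\psi$ is the function associated with $\beta=\omega/m$. It is real, because $\beta$ is odd and purely imaginary. Applying Lemma A.1 to $\beta(\xi)e^{i\langle\xi,X\rangle}$ gives
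$$
\int\chi(X+S)\,\psi(S)\,dS=\mathbb E\,e^{i\langle\Xi,X\rangle}\qquad\text{for all }X. \tag{4}
$$

### A.2 Proof of Lemma 5.9

Set $\mu_0=\min(1/2,1/\|\psi\|_1)$.

**Step 1: the instances.** Draw the following independently:

- matrices $U=\binom{I_2}{U'}\in\mathbb R^{p\times2}$ and $Y=\binom{I_2}{Y'}\in\mathbb R^{k\times2}$, where the entries of $U'$ and $Y'$ are independent and uniform on $[0,1]$;
- a uniform sign vector $\sigma\in\{\pm1\}^n$;
- a matrix $S$ with density $|\psi|/\|\psi\|_1$, together with a sign $\theta\in\{\pm1\}$ satisfying $\mathbb E[\theta\mid S]=\mu\|\psi\|_1\operatorname{sgn}\psi(S)$.

For $x=(y,z)\in\mathbb R^k\times\mathbb R^p$, abbreviate $s=(y_1,y_2)^\top$ and $v=h^{-1}U^\top z+Ss\in\mathbb R^2$. The LP minimizes $-\sigma^\top x$ subject to
$$
y=Ys,\qquad v_1=0,\qquad s_2\ge0,\qquad\theta v_2\ge0, \tag{5}
$$
$$
\sigma_ix_i\ge0\quad(1\le i\le n),\qquad\sigma^\top x\le1. \tag{6}
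$$
Counting each equality twice, there are $n+2k+1\le3n$ inequalities. The origin is feasible, and $\sigma^\top x=\|x\|_1\le1$ on the feasible region. All constraints except the last are homogeneous, so every projected value is $0$ or $-1$.

**Step 2: the population loss.** Fix $Z$ with no zero row, and put $X=h^{-1}U^\top ZY+S$. On $V_Z$, the constraint $y=Ys$ gives $v=Xs$. Almost surely, the first three constraints in (5) therefore leave exactly the ray
$$x=(Ys,ZYs),\qquad s=t\,(-X_{12}/X_{11},\,1)^\top,\quad t\ge0.$$
Along this ray, $v_2$ has sign $\chi(X)$. The ray satisfies the fourth constraint exactly when $\theta\chi(X)=1$.

The rows of $Y$ and $ZY$ are almost surely nonzero. Given $U$ and $Y$, the ratio $X_{12}/X_{11}$ has no atoms. So every coordinate of the ray's direction is almost surely nonzero, and exactly one choice of $\sigma$ admits the ray in (6). Using (4), we obtain
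$$
\Pr[\ell_{\rm val}(V_Z,\pi)=-1]=2^{-n}\,\frac{1+\mathbb E[\theta\chi(X)]}2=q_0\big(1+\mu B_0(V_Z)\big), \tag{7}
$$
where
$$
B_0(V_Z)=\mathbb E\,e^{i\langle M,Z\rangle/h}=\mathbb E\cos(\langle M,Z\rangle/h),\qquad M=U\Xi Y^\top,
$$
and $\Xi$ is independent of $U$ and $Y$. Set $B_0=0$ outside the chart. Then $|B_0|\le1$, and (7) holds for almost every subspace.

**Step 3: the mean square.** The first two rows and columns of $M$ consist of the blocks $\Xi$, $\Xi Y'^\top$ and $U'\Xi$. These blocks have $d$ entries in total. Their joint density is bounded, because $\omega$ is bounded and $|\det\Xi|$ is bounded away from zero. If $M'$ is an independent copy of $M$, it follows that
$$
\mathbb E\exp\Big(-\frac{\|M-M'\|_F^2}{2t^2}\Big)\le Ct^d\qquad\text{for all }t>0. \tag{8}
$$

A uniform subspace has coordinates $Z=G_2G_1^{-1}$, where $G_1\in\mathbb R^{k\times k}$ and $G_2\in\mathbb R^{p\times k}$ are independent standard Gaussian matrices. Integrate over $G_2$, and then use (8) conditionally on $G_1$:
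$$
\begin{aligned}
\int B_0^2\,dV&=\mathbb E\exp\Big(-\frac{\|(M-M')G_1^{-\top}\|_F^2}{2h^2}\Big)\\
&\le\mathbb E\exp\Big(-\frac{\|M-M'\|_F^2}{2h^2\|G_1\|_{\rm op}^2}\Big)
\le Ch^d\,\mathbb E\|G_1\|_{\rm op}^d=O(h^d).
\end{aligned}
$$

**Step 4: smoothing by rotations.** Choose $C_M\ge1$ such that $\|M\|_F\le C_M$ always, and put $t=h/(2C_M)$. Draw $O\in O(n)$ with Haar density proportional to
$$\max(0,\,1-\|O-I\|_F/t).$$
Replace $(c,A)$ by $(O^\top c,AO)$ in the LP, and define $B(V)=\mathbb E\,B_0(OV)$.

For every fixed $V$, the law of $OV$ is absolutely continuous. Hence (7) gives (c) for every $V$. Jensen's inequality and rotation invariance give $\int B^2\le\int B_0^2$, which proves (b).

Since $\|O-I\|_F\le t\le1/2$, we have $OV_0=V_Z$ with $\|Z\|_F\le2t$. Then $|\langle M,Z\rangle|/h\le1$, so $B(V_0)\ge\cos1>1/2$.

It remains to bound the Lipschitz constant. Rotating through the principal angles gives $\Gamma\in O(n)$ with $\Gamma V=V'$ and $\|\Gamma-I\|_F\le2\sqrt k\,\rho(V,V')$. By invariance of Haar measure, $|B(V')-B(V)|$ is at most the $L^1$ distance between the density of $O$ and its right translate by $\Gamma$.

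Before normalization, these two densities differ by at most $\|\Gamma-I\|_F/t$, and each is supported on a ball of radius $t$. The normalizing constant is at least half the measure of a ball of radius $t/2$. Balls of radius $t\le1/2$ in $O(n)$ have measure comparable to $t^{n(n-1)/2}$. The $L^1$ distance is therefore $O(\rho(V,V')/h)$, which completes (a). ∎
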